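# On Threshold Circuits with Sublogarithmic Activity under Product Distributions or Polynomial Weights

Claude

*Autonomous unpublished manuscript*

**The energy complexity of a threshold circuit counts the gates that fire during a computation. Uchizawa, Douglas, and Maass proved that a polynomial size threshold circuit with entropy $O(\log n)$, that is, with polynomially many firing patterns, can be replaced by a polynomial size circuit in which $O(\log n)$ gates fire. We show that sparser activity suffices. If the $n$ input bits are independent, with probabilities bounded away from 0 and 1, then the expected number of firing gates can be lowered to $O(\sqrt{\log n\,\log\log n})$. This covers the uniform distribution and allows arbitrary real weights. If instead the given circuit has polynomially bounded integer weights, then the number of firing gates can be lowered to $O(\log n/\log\log n)$ on every input.**

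**In both cases the new circuit has polynomial size and is correct on all inputs. Without either assumption, we divide the earlier bounds by an arbitrary constant, up to an additive constant.**

## 1 Introduction

Spikes are metabolically expensive, and only a small fraction of cortical neurons can be active at the same time (Lennie, 2003). This led Uchizawa, Douglas, and Maass (2006) to study the number of firing gates in a threshold circuit, which they called its energy complexity. Their main theorem concerns a polynomial size circuit $C$ whose states have maximal entropy $H_{\max}(C)=O(\log n)$. It provides polynomial size circuits $C'$ and, for any input distribution $Q$, $C''$ that compute the same function and satisfy

$$EC_{\max}(C')\le H_{\max}(C)+1,\qquad EC_Q(C'')\le \frac{H_Q(C)}{2}+2. \tag{1.1}$$

Here $EC_{\max}$ and $EC_Q$ are the maximal and the expected number of firing gates, and $H_Q$ is the entropy of the states under $Q$.

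Later work has largely concerned particular functions and lower bounds for circuits of restricted depth (Uchizawa & Takimoto, 2008; Uchizawa, 2020; Uchizawa & Abe, 2023). The last of these articles still quotes the logarithmic simulation, and we know of no published result that lowers its order of magnitude. Closest to our methods is work on threshold decision lists. Dahiya, Vignesh, Mahajan, and Sreenivasaiah (2023) convert threshold decision trees of constant rank into lists with exact threshold tests. DiCicco, Podolskii, and Reichman (2024) convert min-plus threshold functions with small weights into lists with ordinary threshold tests. The idea of replacing a threshold gate by a better conditioned one with the help of anticoncentration goes back to Servedio (2007). Further sources are credited where they are used.

In section 2 we fix the notation. In section 3 we prove our main result: for product distributions with probabilities bounded away from 0 and 1, the coefficient $1/2$ in equation 1.1 can be replaced by $O(\sqrt{\log\log n/\log n})$, at the price of a larger additive constant. In section 4 we treat arbitrary distributions and the maximal energy. There we gain a factor of order $\log\log n$ for polynomial weights and any constant factor for arbitrary weights. Section 5 discusses what remains open.

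## 2 Definitions

Inputs are vectors $X=(x_1,\dots,x_n)\in\{0,1\}^n$, and logarithms have base 2. A *form* is an affine function $u(X)=u_0+u_1x_1+\dots+u_nx_n$. It is an *integer form* if $u_0,\dots,u_n$ are integers.

A threshold gate *fires* (outputs 1) if a fixed real affine function of its inputs is nonnegative. Otherwise it outputs 0. A threshold circuit $C$ is a sequence of such gates, each of which may read $X$ and the earlier gates. The last gate gives the output, and $size(C)$ is the number of gates. The *state* of $C$ on $X$ is the vector of all gate outputs. We write

- $EC_{\max}(C)$ for the largest number of firing gates on any $X\in\{0,1\}^n$,
- $EC_Q(C)$ for the expected number of firing gates when $X$ has distribution $Q$,
- $H_{\max}(C)$ for the logarithm of the number of states that occur, and
- $H_Q(C)$ for the Shannon entropy of the state, so that $H_Q(C)\le H_{\max}(C)$.

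For $0<\beta\le 1/2$, we call $Q$ *$\beta$-balanced* if the bits $x_l$ are independent and $\beta\le Q(x_l=1)\le 1-\beta$ for all $l$. For such $Q$, every form $u$, and $s>0$, the inequality of Hoeffding (1963) states that

$$Q\Big(|u(X)-\mathbb E u|>s\sqrt{u_1^2+\dots+u_n^2}\Big)\le 2\exp(-2s^2). \tag{2.1}$$

A *threshold decision tree* is a binary tree with leaves labeled 0 or 1 and a form $z_v$ at each internal node $v$. The computation moves right if $z_v(X)>0$ and left if $z_v(X)<0$. By shifting thresholds slightly, we may always assume that $z_v$ has no zero in $\{0,1\}^n$.

## 3 Construction of Circuits with Sparser Activity for Product Distributions

The circuits behind equation 1.1 spend one spike on a constant number of bits of information about the state of $C$. But a spike that selects one of polynomially many gates can carry about $\log n$ bits. The following result recovers nearly the square root of this factor.

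**Theorem 1.** *Fix $0<\beta\le1/2$. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a polynomial size threshold circuit $C$ with $H_{\max}(C)=O(\log n)$, and let $Q$ be $\beta$-balanced. Then $f$ is computed by a polynomial size threshold circuit $C'$ with*

$$EC_Q(C')=O\left(1+H_Q(C)\sqrt{\frac{\log\log n}{\log n}}\right)=O\big(\sqrt{\log n\,\log\log n}\big) \tag{3.1}$$

*and $EC_{\max}(C')\le H_{\max}(C)+O(\sqrt{\log n\,\log\log n})$.*

**Remark 1.** We prove the following trade-off, in which $n$ does not appear. Let $C$ be any threshold circuit, let $Q$ be $\beta$-balanced, and let $h\ge\max\{2,H_{\max}(C)\}$ and $1\le t\le h$ be integers. Then some circuit $C'$ computes the same function with

$$size(C')\le 2^{O(h+t^2\log h)},\quad EC_Q(C')=O\Big(1+\frac{H_Q(C)}t\Big),\quad EC_{\max}(C')\le H_{\max}(C)+O\Big(\frac ht\Big). \tag{3.2}$$

Moreover, with probability at least $1-2^{-h}$, only $O(h/t)$ gates fire. The constants, here and in the proof, depend only on $\beta$. Theorem 1 is the case $h=\Theta(\log n)$ and $t=\lceil\sqrt{h/\log h}\,\rceil$.

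**Remark 2.** Under the assumptions of theorem 1, the expected energy is constant whenever $H_Q(C)=O(\sqrt{\log n/\log\log n})$. The bound $O(\sqrt{\log n\log\log n})$ also tolerates some dependence among the bits. If $c$ is a constant and we choose $h\ge(c+1)\log n$, then by remark 1 one circuit achieves it for all distributions $Q'$ with $Q'(X)\le n^cQ(X)$ for every $X$.

**Proof of Theorem 1.** The proof uses lemmas 1 to 7. We convert $C$ into a decision tree and cut the tree into blocks, each of which accounts for $t$ bits of entropy (lemma 3). The new circuit works in rounds. In each round one spike guesses the way through the current block, and a second spike checks the guess. The guess is right unless $X$ is close to one of the hyperplanes in the block (lemmas 4 and 5).

Wrong guesses need not be rare at first sight, because earlier tests may already have confined $X$ to a thin region. The circuit therefore remembers where it guessed wrongly, and later tests are rewritten in the light of this record (lemma 6). The main step is to show that a long record describes a region of very small probability (lemma 7). This bounds the number of wrong guesses.

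We begin with lemma 1 of Uchizawa et al. (2006), together with two properties that are immediate from its proof. The tree evaluates the gates of $C$ in order, substitutes the outputs already found, and omits tests whose result is forced.

**Lemma 1.** *The function computed by $C$ is computed by a threshold decision tree $\mathcal T$ with $L\le 2^{H_{\max}(C)}$ leaves. Each test takes both values and has the same input weights as some gate of $C$. The leaf reached by $X$ is determined by the state of $C$ on $X$.*

We may assume $L\ge2$. If $p(\ell)$ is the probability of reaching the leaf $\ell$, then

$$\sum_\ell p(\ell)\log\frac1{p(\ell)}\le H_Q(C). \tag{3.3}$$

**Definition 1.** A *list* is a finite sequence of threshold gates, applied to $X$, of which at least one fires on every input. Its *outcome* is the first gate that fires. A *list program* is a finite set of lists, one of which is the start. Each gate points to another list or to an output value, and the pointers form no cycle. A computation consults the start list and follows the pointers of the outcomes until it reaches an output value. The size of the program is its total number of gates.

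The next lemma uses the inhibition technique of Uchizawa et al. (2006, lemmas 4 and 5).

**Lemma 2.** *A list program of size $S$ that consults $\tau(X)$ lists on input $X$ can be simulated by a threshold circuit of size $S+1$ in which at most $\tau(X)+1$ gates fire.*

**Proof.** Write the gates as tests $u(X)\ge0$, and let $W$ exceed all values $|u(X)|$. Give each gate the weight $-W$ from every earlier gate of its list. Unless its list is the start, also raise its threshold by $W$ and give it the weight $W$ from every gate that points to its list. By induction in topological order, the firing gates are exactly the outcomes of the consulted lists. Finally, add an OR of the gates that point to the output 1. ∎

**Definition 2.** Give each leaf $\ell$ of $\mathcal T$ the mass $p(\ell)+1/L$, and let $\omega(v)$ be the total mass of the leaves at or below $v$. The *block* with root $b$ consists of the nodes $v$ at or below $b$ with $\omega(v)>2^{-t}\omega(b)$. The root of $\mathcal T$ is the root of the first block. Every child of a node in a block that lies outside that block is the root of a new block.

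A node is a *fork* if it has two children in its own block, and an *end* if it has none. The *skeleton at $v$* is the binary tree formed by the forks and ends at or below $v$ in the block of $v$, with all other nodes contracted.

**Lemma 3.** *Each block has fewer than $2^t$ ends and fewer than $2^t$ forks. The number $r(\ell)$ of blocks on the path to a leaf $\ell$ satisfies*

$$r(\ell)\le 2+\frac1t\min\Big\{\log L,\ \log\frac1{p(\ell)}\Big\}.$$

**Proof.** The ends of a block with root $b$ have disjoint sets of leaves, each of mass greater than $2^{-t}\omega(b)$. There is one fork fewer than there are ends. Since the total mass is 2, the root of the $r$th block on a path has mass at most $2\cdot2^{-t(r-1)}$. This mass is at least $\max\{p(\ell),1/L\}$. ∎

Let $v$ be an internal node and $w$ an end in the skeleton at $v$. Put $w^+=w$ if $w$ is a leaf, and otherwise let $w^+$ be the left child of $w$. The *check list* for $(v,w)$ follows the path from $v$ to $w^+$. For each edge in turn, it has a gate that fires if $X$ would take the sibling edge. It closes with a constant gate, so its length is at most $L$.

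Suppose that the computation of $\mathcal T$ on $X$ passes through $v$. Then the outcome of the check list names a node $v'$ strictly below $v$ through which it also passes: either the first node off the path, or $w^+$. If $X$ leaves the path at a fork, we speak of a *miss* at that fork. Otherwise $v'$ is a leaf or the root of a new block.

For $t=1$ there are no forks, so check lists alone form a program for $f$. It has size at most $L^2$ and consults at most $\log L+2$ lists. We call it the *reserve program*; it is essentially the construction of Uchizawa et al. (2006).

For larger $t$ we have to guess $w$. The sweep in the next lemma is the device that turns min-plus threshold functions into decision lists (compare DiCicco et al., 2024, lemma 1).

**Lemma 4.** *Let $\mathcal F$ be a finite nonempty family of forms and $M$ a positive integer. There is a list of length $(2M+1)|\mathcal F|+1$, with gates labeled by members of $\mathcal F$, that has the following property. If all members of $\mathcal F$ have absolute value at most $M$ at $X$, then the label $\phi$ of the outcome satisfies $\phi(X)>\max_{\psi\in\mathcal F}\psi(X)-1$.*

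**Proof.** For $a=M,M-1,\dots,-M$ in this order, test $\phi(X)\ge a$ for every $\phi\in\mathcal F$. Close with a constant gate that has an arbitrary label. The first successful test has $a=\lfloor\max_\psi\psi(X)\rfloor$. ∎

**Lemma 5.** *Let $B$ be a positive integer, and consider a binary tree with at most $2^t$ leaves. Suppose each edge $e$ carries a form $g_e$, and sibling edges carry opposite forms. There is a list of length $(2^tB)^{O(t)}$, with gates labeled by leaves, that has the following property. If $|g_e(X)|\le B$ for all $e$, then the label of the outcome is a leaf whose path satisfies $g_e(X)\le1$ on every edge.*

**Proof.** We consider only inputs with $|g_e(X)|\le B$ for all $e$. Call a leaf *good* for $X$ if it has the stated property.

Let $v$ be a node and $F$ a set of edges that contains no two siblings. Let $\Lambda(v,F)$ be the nonempty set of leaves that can be reached from $v$ without using an edge of $F$. Call $(v,F)$ *valid* for $X$ if $g_e(X)\le1$ on the path from the root to $v$, and $g_e(X)>0$ for all $e\in F$.

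By induction on $d$ we construct, whenever $|\Lambda(v,F)|\le(3/2)^d$, a nonempty family $\mathcal F(v,F)$ of at most $2^{td}$ forms, labeled by leaves, such that

1. every member has absolute value at most $(12B)^d$ at $X$, and
2. if $(v,F)$ is valid for $X$, then every member whose value is within 1 of the maximum has a good label.

If $\Lambda(v,F)$ consists of one leaf, take the zero form with that label. Every edge from $v$ to this leaf has its sibling in $F$, so validity implies $g_e(X)<0$ on it.

Otherwise, walk down from $v$, always to a child that holds the most leaves of $\Lambda(v,F)$. Stop at the first node $w$ that holds at most two-thirds of them. It holds more than one-third. Call an edge between $v$ and $w$ *open* if its sibling is not in $F$. The induction hypothesis applies to $(w,F)$, and to $(v,F\cup\{e\})$ for each open $e$. Put $M=(12B)^{d-1}$ and $K=4M+3$, and define

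$$\mathcal F(v,F)=\mathcal F(w,F)\ \cup\ \big\{K(g_e-\tfrac12)+\phi:\ e\text{ open},\ \phi\in\mathcal F(v,F\cup\{e\})\big\},$$

with inherited labels. There are at most $2^t-1$ open edges, which gives the bound on the size. Property 1 follows from $K(B+\frac12)+M\le12BM$.

For property 2, let $(v,F)$ be valid and let $\psi$ be within 1 of the maximum. Suppose first that $\psi\in\mathcal F(w,F)$. Then each open $e$ satisfies $K(g_e(X)-\frac12)-M\le M+1$, and hence $g_e(X)\le1$. The other edges between $v$ and $w$ have $g_e(X)<0$. Thus $(w,F)$ is valid.

Suppose next that $\psi=K(g_e-\frac12)+\phi$. Comparison with any member of $\mathcal F(w,F)$ gives $K(g_e(X)-\frac12)+M\ge-M-1$, and hence $g_e(X)>0$. Thus $(v,F\cup\{e\})$ is valid. In both cases the chosen form is also within 1 of the maximum of its own subfamily, so its label is good by induction.

Now apply lemma 4 to the family for the root, with $F=\emptyset$ and $d=2t$. ∎

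To use lemma 5, we need forms that are bounded by $B$ but are seldom smaller than 1 in absolute value. We next define what the circuit remembers in order to obtain them. Fix an integer $R\ge1$, put $\delta=1/(2R)$, and give forms the norm

$$\|u\|=|\mathbb Eu|+\sqrt{u_1^2+\dots+u_n^2}.$$

**Definition 3.** A *record* is a sequence $\sigma=(y_1,\dots,y_j)$ of forms, each marked as an *equation* or an *inequality*. Its *cell* $A_\sigma$ is the set of inputs with $y_i(X)=0$ for all equations and $|y_i(X)|\le1$ for all inequalities. Put

$$\|u\|_\sigma=\min_{c\in\mathbb R^j}\Big(\Big\|u-\sum_ic_iy_i\Big\|+\sum_{y_i\text{ an inequality}}|c_i|\Big).$$

This seminorm vanishes exactly on the span $V_\sigma$ of the equations. We write $\|\cdot\|_i$ for the seminorm of the first $i$ entries.

The record is *admissible* if each equation is an integer form outside the span of the earlier equations, and each entry satisfies the following condition:

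> (A) If $|\eta|\le\frac12$ and $\|\eta y_i-N\|_{i-1}\le\delta/2$ for some integer form $N$, then $|\eta|\,\|y_i\|_{i-1}\le1$.

The *height* of the record is $\sum_i\log a_i$, where $a_i=8R\max\{1,\|y_i\|_{i-1}\}$.

Condition (A) says that small multiples of $y_i$ come close to an integer form only when they are themselves small. It is modeled on the least common denominator of Rudelson and Vershynin (2008).

Call $X$ *exceptional for $(\sigma,u)$* if $X\in A_\sigma$ and $|u(X)|>R\|u\|_\sigma$. For a minimizing $c$, the form $u'=u-\sum c_iy_i$ then satisfies $|u'(X)|>R\|u'\|$. So by equation 2.1,

$$Q\big(X\text{ is exceptional for }(\sigma,u)\big)\le2\exp(-2R^2). \tag{3.4}$$

In the next lemma we split integer approximations off a form and recombine them with small multipliers. This follows the weight reduction of Frank and Tardos (1987), but the approximations are measured in the seminorm of the record.

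**Lemma 6.** *Let $\sigma$ be admissible, let $z$ be a form without zeros in $\{0,1\}^n$, and let $T\ge1$ be an integer. Put $B=2^{2T+4}R$. There are an admissible extension $\sigma'$ of $\sigma$ with at most one new inequality, a form $\tilde z$, and a set $\mathcal E$ with $Q(\mathcal E)\le4T\exp(-2R^2)$ such that:*

1. *Either $A_{\sigma'}$ is empty, or the height of $\sigma'$ exceeds that of $\sigma$ by at least $T$.*
2. *If $X\in A_\sigma\setminus\mathcal E$, then $|\tilde z(X)|\le B$.*
3. *If $X\in A_\sigma\setminus\mathcal E$ and $X\notin A_{\sigma'}$, then $|\tilde z(X)|>1$, and $\tilde z(X)$ has the sign of $z(X)$.*

**Proof.** We append entries one at a time. Let $\rho$ be the current record. We stop if the height has grown by at least $T$. We also stop if $z\in V_\rho$, in which case $A_\rho$ is empty. This gives claim 1.

Otherwise put $\lambda=2^T/\|z\|_\rho$, and look for $\eta\in[0,\lambda]$ and an integer form $N\notin V_\rho$ with $\|\eta z-N\|_\rho\le\delta$. The space $V_\rho$ is spanned by integer forms, so the integer forms are discrete modulo $V_\rho$. Hence, if such a pair exists, there is one with least $\eta=\eta^*$. We then append its $N$ as an equation. If no pair exists, we append $\lambda z$ as an inequality. This raises the height by more than $T$ and is therefore the last step.

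To verify (A) for the new entry $y$, suppose that $\|\eta y-N'\|_\rho\le\delta/2$, where $N'$ is an integer form and, by symmetry, $0\le\eta\le\frac12$. There are three cases.

- If $y=N$ and $\eta^*=0$, then $\|y\|_\rho\le\delta$, and (A) is trivial.
- If $y=N$ and $\eta^*>0$, then $\|\eta\eta^*z-N'\|_\rho\le\delta$. The minimality of $\eta^*$ forces $N'\in V_\rho$.
- If $y=\lambda z$, then $N'\in V_\rho$, because no pair was found.

In the last two cases, $\|\eta y\|_\rho\le\delta/2\le1$, as required.

Now number only the new entries, as $y_1,\dots,y_s$, with associated numbers $a_1,\dots,a_s$. Let $\rho_i$ be the record just before $y_i$ was appended. Since $a_i\ge8$, we have $s\le T$. Since $\|y_i\|_{\rho_i}\le2^{T+1}$, we have $a_1\cdots a_s\le2^T\cdot8R\cdot2^{T+1}=B$.

The entries $y_1,\dots,y_{i-1}$ are equations. So there is a form $y_i'$ that differs from $y_i$ by a linear combination of them and satisfies $\|y_i'\|_\sigma=\|y_i\|_{\rho_i}$. Define

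$$c_i=a_{i+1}\cdots a_s\quad(0\le i\le s),\qquad \tilde z=2\sum_{i=1}^sc_iy_i'.$$

Let $\mathcal E$ consist of the inputs that are exceptional for some $(\sigma,y_i')$ or, when $y_i$ is an equation found at $\eta_i^*$, for $(\rho_i,\eta_i^*z-y_i)$. Equation 3.4 gives the bound on $Q(\mathcal E)$.

Let $X\in A_\sigma\setminus\mathcal E$. Then $|y_l'(X)|\le a_l/8$ for all $l$, and therefore

$$\sum_{l>i}c_l|y_l'(X)|\le\frac18\sum_{l>i}c_{l-1}\le\frac{c_i}4\qquad(0\le i\le s). \tag{3.5}$$

The case $i=0$ gives claim 2.

If also $X\notin A_{\sigma'}$, let $y_i$ be the first new entry that $X$ violates. Then $X\in A_{\rho_i}$, $y_l'(X)=0$ for $l<i$, and $y_i'(X)=y_i(X)$. Moreover, $|y_i(X)|\ge1$, since equations take integer values. By equation 3.5, $\tilde z(X)$ has the sign of $y_i(X)$ and absolute value at least $3/2$.

It remains to see that $z(X)$ has the same sign. This is clear if $y_i=\lambda z$. For an equation it follows from $|\eta_i^*z(X)-y_i(X)|\le R\delta=\frac12$ and $\eta_i^*\ge0$. ∎

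The next lemma is an inverse theorem of Littlewood–Offord type. Its proof combines the dimension bound of Odlyzko (1988), the Fourier method of Halász (1977), and dissociated sets as used by Tao and Vu (2009).

**Lemma 7.** *There is a constant $\kappa$, depending only on $\beta$, such that the following holds for all integers $k\ge1$. An admissible record $\sigma$ with at most $k$ inequalities and $Q(A_\sigma)\ge2^{-k}$ has height at most $\kappa k\log(2kR)$.*

**Proof.** Let $\sigma=(y_1,\dots,y_j)$ with $j\ge1$, and put $A=A_\sigma$. For $\xi\in\mathbb R^j$, write $y_\xi=\sum_i\xi_iy_i$. Let $Y_l\in\mathbb R^j$ be the vector of the coefficients of $x_l$ in $y_1,\dots,y_j$. With $\langle\theta\rangle$ denoting the distance from $\theta$ to the nearest integer, put

$$D(\xi)=\Big(\sum_{l=1}^n\langle\xi\cdot Y_l\rangle^2\Big)^{1/2}.$$

We construct a large set $G\subseteq\mathbb R^j$ such that $y_\xi$ is very close to an integer form for all differences $\xi$ of points of $G$. Condition (A) then bounds the volume of $G$ from above.

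**Step 1: The record has $O(k)$ entries.** Call $I\subseteq\{1,\dots,n\}$ *determined* if no two distinct points of $A$ agree outside $I$. Conditioning on the bits outside $I$ gives $Q(A)\le(1-\beta)^{|I|}$. So a determined set has $O(k)$ elements.

The equations are linearly independent and have a common zero. Hence their linear parts are independent, and their coefficient matrix has an invertible square submatrix that uses all the equations. The corresponding coordinates form a determined set. Thus there are $O(k)$ equations, and $j=O(k)$.

**Step 2: $D$ is moderately small on a large set.** Let $\zeta$ be a standard gaussian vector in $\mathbb R^j$. For every $X$,

$$\mathbb E_\zeta\exp(2\pi\mathrm i\,y_\zeta(X))=\exp\Big(-2\pi^2\sum_iy_i(X)^2\Big).$$

This is positive, and it is at least $\exp(-2\pi^2j)$ on $A$. A bit with mean $q\in[\beta,1-\beta]$ satisfies

$$|1-q+q\exp(2\pi\mathrm i\theta)|^2=1-4q(1-q)\sin^2\pi\theta\le\exp(-8\beta\langle\theta\rangle^2).$$

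Averaging over $X$ and using independence, we obtain

$$\mathbb E_\zeta\exp(-4\beta D(\zeta)^2)\ge2^{-k}\exp(-2\pi^2j)\ge2^{-O(k)}.$$

For a constant $K$, let $Z$ be the set of $\zeta$ with $D(\zeta)\le K\sqrt k$ and $\|\zeta\|_\infty\le K\sqrt k$. The complement of $Z$ contributes at most $\exp(-4\beta K^2k)+2j\exp(-K^2k/2)$ to the expectation. For large enough $K$, this is at most half of the lower bound. The gaussian density is at most 1, so $Z$ has volume at least $2^{-O(k)}$.

**Step 3: A few columns control all the others.** Choose a maximal set $I$ of coordinates for which no nonzero $d\in\{0,\pm1\}^I$ satisfies $\|\sum_{l\in I}d_lY_l\|_\infty\le2$. The difference of two distinct points of $A$ that agree outside $I$ would be such a $d$. So $I$ is determined, and $|I|=O(k)$.

By maximality, every $Y_l$ is within $\ell_\infty$-distance 2 of a combination of the columns in $I$ with coefficients $0,\pm1$. Therefore, for all $l$ and $\xi$,

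$$\langle\xi\cdot Y_l\rangle\le\sum_{l'\in I}\langle\xi\cdot Y_{l'}\rangle+2\|\xi\|_1. \tag{3.6}$$

**Step 4: Making $D$ very small.** Put $m=\lceil4R(4Kk+1)\rceil$. Subdivide the ranges of the $j$ coordinates of $\zeta$, and of the $|I|$ numbers $\zeta\cdot Y_l/m$ modulo 1 for $l\in I$. This partitions $Z$ into $(km)^{O(k)}$ measurable classes such that any two points $\zeta,\zeta'$ of one class satisfy

$$\|\zeta-\zeta'\|_1\le\frac18,\qquad\sum_{l\in I}\big\langle(\zeta-\zeta')\cdot Y_l/m\big\rangle\le\frac1{8m}.$$

Let $G$ be a class of largest volume, scaled by $1/m$. Then

$$\operatorname{vol}(G)\ge(km)^{-O(k)}. \tag{3.7}$$

Let $\xi$ be a difference of two points of $G$. Then $\|\xi\|_1\le1/(8m)$, and equation 3.6 gives $\langle\xi\cdot Y_l\rangle\le3/(8m)$ for every $l$. Hence $\langle m\xi\cdot Y_l\rangle=m\langle\xi\cdot Y_l\rangle$. Since $m\xi$ is a difference of two points of $Z$, the triangle inequality for $D$ yields

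$$D(\xi)=D(m\xi)/m\le2K\sqrt k/m.$$

Write $y_\xi=N+\varepsilon$, where the coefficients of $x_1,\dots,x_n$ in the integer form $N$ are obtained by rounding to the nearest integer. Equation 2.1 and $2\exp(-2k)<Q(A)$ show that some $X^*\in A$ satisfies $|\varepsilon(X^*)-\mathbb E\varepsilon|\le\sqrt k\,D(\xi)$. This inequality does not depend on the constant term of $N$, which we now choose so that $N(X^*)=0$. Then $|\varepsilon(X^*)|=|y_\xi(X^*)|\le\|\xi\|_1$, and so

$$\|y_\xi-N\|+\|\xi\|_1\le2\|\xi\|_1+(\sqrt k+1)D(\xi)\le\frac{4Kk+1}m\le\frac\delta2. \tag{3.8}$$

**Step 5: The upper bound on the volume.** Suppose that two points of $G$ agree in coordinates $i+1,\dots,j$, and let $\xi$ be their difference. Then $\xi_iy_i-N=(y_\xi-N)-\sum_{l<i}\xi_ly_l$, so equation 3.8 gives $\|\xi_iy_i-N\|_{i-1}\le\delta/2$. As $|\xi_i|\le\frac12$, condition (A) implies

$$|\xi_i|\le\frac1{\max\{1,\|y_i\|_{i-1}\}}=\frac{8R}{a_i}.$$

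Thus, once the later coordinates are fixed, the $i$th coordinate of a point of $G$ lies in an interval of length $8R/a_i$. By Fubini's theorem, $\operatorname{vol}(G)\le\prod_i8R/a_i$. Together with equation 3.7 and $j=O(k)$, this gives $\prod_ia_i\le(2kR)^{O(k)}$. ∎

We can now prove the statements of remark 1. Put

$$J=\lceil5h/t\rceil,\qquad R=ch,\qquad T=1+\lceil3\kappa t\log(36hR)\rceil,$$

where the integer $c$ depends only on $\beta$ and will be fixed below. Then $tJ\le6h$ and $T=O(t\log h)$. By lemma 3, every path meets at most $h+2\le2h$ blocks.

*The records.* To each set $U$ of at most $J$ forks on a common path we assign an admissible record $\sigma(U)$. The record $\sigma(\emptyset)$ is empty. If $u$ is a fork below all members of $U$, we apply lemma 6 to $\sigma(U)$ and $z_u$. We call the resulting record $\sigma(U\cup\{u\})$ and the resulting form $\tilde z_{U,u}$.

If the cell of $\sigma(U)$ is nonempty, then $\sigma(U)$ has height at least $|U|T$ and at most $|U|$ inequalities. Lemma 7 with $k=3t|U|\le18h$ therefore gives

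$$Q(A_{\sigma(U)})<2^{-3t|U|}\qquad(1\le|U|\le J). \tag{3.9}$$

A path that meets $r$ blocks contains at most $r2^t$ forks. The number of sets of at most $j$ of these forks is at most

$$2^{2tj}(1+2^{-2t})^{r2^t}\le2^{2tj+r}. \tag{3.10}$$

*The program.* A *position* is a pair $(v,U)$, where $v$ is an internal node of $\mathcal T$ and $U$ is a set of fewer than $J$ forks strictly above $v$. By equation 3.10 there are at most $2^{h+12h+2h}=2^{15h}$ positions. The program starts at the root with $U=\emptyset$.

At position $(v,U)$ it performs a *round* with two lists. The first is the list of lemma 5 for the skeleton at $v$, with $B$ as in lemma 6. At a fork $u$, the left edge carries $\tilde z_{U,u}$ and the right edge carries $-\tilde z_{U,u}$. This list proposes an end $w$. The second list is the check list for $(v,w)$, which names a node $v'$. The program then continues as follows.

- If $v'$ is a leaf, it outputs the label of $v'$.
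- Otherwise, if there was no miss, it moves to $(v',U)$.
- Otherwise it records the miss at the fork $u$. It moves to $(v',U\cup\{u\})$ if $|U|+1<J$, and it starts the reserve program if $|U|+1=J$.

The node $v$ always lies on the path of $X$ in $\mathcal T$, and it moves strictly downward. So the program is acyclic and computes $f$ on every input. Each position contributes one list of length $(2^tB)^{O(t)}=2^{O(t^2\log h)}$ and fewer than $2^t$ check lists. With lemma 2, this gives a circuit $C'$ of the size claimed in equation 3.2.

*The number of misses.* Call $X$ *regular* if it avoids the set $\mathcal E$ of lemma 6 for every position and every fork in its skeleton. Irregular inputs have probability at most $2^{16h}\cdot4T\exp(-2c^2h^2)$. We fix $c$ so that this is at most $2^{-2h}$ for all $h\ge2$.

We claim that a regular $X$ lies in $A_{\sigma(U)}$ whenever $U$ is the set of misses recorded so far. This holds at the start. Suppose it holds at position $(v,U)$. By claim 2 of lemma 6, all forms on the skeleton are bounded by $B$ at $X$. So by lemma 5, $g_e(X)\le1$ on the path to the proposed end.

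Now let a miss occur at $u$. If $X$ were outside $A_{\sigma(U\cup\{u\})}$, claim 3 of lemma 6 would give $g_e(X)>1$ on the edge at $u$ that $X$ does not take. But this edge lies on the proposed path. This contradiction proves the claim.

Let $\mu(X)\le J$ be the number of recorded misses. The claim and equations 3.9 and 3.10 show that, for every leaf $\ell$ and $1\le j\le J$,

$$Q\big(X\text{ is regular},\ X\text{ reaches }\ell,\ \mu(X)\ge j\big)\le\min\{p(\ell),\,2^{r(\ell)-tj}\}. \tag{3.11}$$

Taking $j=J$ and summing over $\ell$, we find that the reserve program is used with probability at most $2^{-2h}+2^{h+2h-5h}\le2^{-h}$.

Put $j_\ell=(r(\ell)+\log(1/p(\ell)))/t$. In the sum over $j$ of the right side of equation 3.11, the terms with $j\le j_\ell$ contribute at most $j_\ell\,p(\ell)$. The others are bounded by a geometric series with sum at most $2p(\ell)$. Lemma 3 and equation 3.3 now give

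$$\mathbb E\mu\le J2^{-2h}+\sum_\ell p(\ell)(j_\ell+2)=O\big(1+H_Q(C)/t\big).$$

*The energy.* Every round records a miss, enters a new block, or ends at a leaf. So an input that reaches $\ell$ needs at most $r(\ell)+\mu(X)$ rounds. By lemma 2, at most

$$2r(\ell)+2\mu(X)+1=O(h/t)$$

gates fire, and at most $H_{\max}(C)+2$ more if the reserve program is used. The expectation of $r(\ell)$ is at most $2+H_Q(C)/t$, and the reserve program adds at most $(h+2)2^{-h}\le1$ to the expected energy. This proves all statements of remark 1, and hence theorem 1. ∎

## 4 On Sparse Activity for Arbitrary Distributions and in the Worst Case

Independence was needed only to control the misses. If the blocks are small enough, a single spike can evaluate all forks of a block exactly. This improves both bounds in equation 1.1 without any assumption on $Q$.

**Theorem 2.** *Let $f:\{0,1\}^n\to\{0,1\}$, $n\ge4$, be computed by a polynomial size threshold circuit $C$ with $H_{\max}(C)=O(\log n)$, and let $Q$ be any distribution. Assume that either*

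*(a) the weights of $C$ are integers of absolute value $n^{O(1)}$, and $t=\lfloor\log\log n\rfloor$, or*

*(b) the weights of $C$ are arbitrary, and $t\ge1$ is a fixed integer.*

*Then $f$ is computed by a polynomial size threshold circuit $C'$ with*

$$EC_{\max}(C')\le\frac{2H_{\max}(C)}t+5,\qquad EC_Q(C')\le\frac{2H_Q(C)}t+5.$$

*In case (a), therefore, $O(\log n/\log\log n)$ gates fire on every input.*

**Proof.** Lemmas 1 to 4 hold for any $Q$. Suppose that for every block there is a list of polynomial length whose outcome determines the signs of $z_u(X)$ at all its $d<2^t$ forks. We consult it at the root of the block, and then consult the check list for the end selected by these signs. No miss can occur. So the program has polynomial size and consults at most $2r(\ell)$ lists. Lemmas 2 and 3 and equation 3.3 give both bounds. It remains to construct the lists.

**Case (a).** Let $W$ bound the weights. We can choose each $z_u$ with values in $\mathbb Z+\frac12$. Since it takes both signs, $|z_u(X)|\le nW$. We use one form for each sign pattern, as in the nearest neighbor representations of Kilic, Sima, and Bruck (2024). That is, we take the $2^d\le n$ forms $\sum_u\pm z_u$.

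The maximum at $X$ is attained by the signs of the numbers $z_u(X)$. Every other pattern falls short by at least 1. So lemma 4 with $M=\lceil nW\log n\rceil$ gives the required list.

**Case (b).** We use the rounding of weights by which Hansen and Podolskii (2010) decompose a threshold gate into exact threshold gates. Every threshold test on $\{0,1\}^n$ can be written as $z(X)\ge0$ for an integer form $z$ with coefficients of absolute value $2^{O(n\log n)}$ (Muroga, Toda, & Takasu, 1961). Choose $b=O(n\log n)$ such that $2^b$ exceeds the absolute values of all coefficients of $z$ and of $-z-1$.

Obtain $z^{(k)}$ by dividing each coefficient of $z$ by $2^k$ and rounding down. On $\{0,1\}^n$ we have

$$z^{(b)}\le0,\qquad z^{(k)}\le2z^{(k+1)}+n+1,\qquad2^kz^{(k)}\le z=z^{(0)}.$$

Write down the forms $z^{(k)}-a$ for $k=b,\dots,0$ and, within each $k$, for $a=n,\dots,0$. One of them is nonnegative at $X$ exactly if $z(X)\ge0$. Moreover, the first nonnegative one is zero, because $z^{(k+1)}(X)\le-1$ implies $z^{(k)}(X)<n$.

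Append the corresponding sequence for $-z-1$. We obtain $n^{O(1)}$ integer forms such that, for every $X$, there is a first nonnegative one, it equals zero, and its position gives the result of the test.

Now suppose that a list with gates $\phi_1\ge0,\dots,\phi_s\ge0$ determines some of the tests, and let $K$ exceed all values $|\phi_i(X)|$. Replace each form $y$ in the sequence for one further test by the gates

$$Ky+\phi_1\ge0,\ \dots,\ Ky+\phi_s\ge0.$$

None of them fires if $y(X)<0$, and they behave like the old list if $y(X)=0$. So the new list also determines the further test. Starting from a constant gate, we reach a list of length $n^{O(d)}$ for all $d$ forks. This is polynomial for fixed $t$. ∎

## 5 Discussion

We have shown that polynomial size circuits of logarithmic entropy can be simulated, at polynomial size, with sublogarithmic activity in two settings. For balanced product distributions the expected number of spikes is $O(\sqrt{\log n\log\log n})$, and for polynomial integer weights the maximal number is $O(\log n/\log\log n)$. The constant $\beta$ in theorem 1 can be arbitrarily small, so the result includes inputs in which each line is independently active with probability 1%.

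The savings have a price. The circuits may be deep, and the polynomial that bounds their size has a larger degree than in the construction of Uchizawa et al. (2006). The circuit of theorem 1 is adapted to the distribution $Q$, and we have not given an efficient algorithm for finding it.

We have not proved matching lower bounds. The square root in theorem 1 comes from lemma 5, whose recursion has $O(t)$ levels and loses a factor $2^{O(t\log h)}$ at each of them. It is open whether this loss can be avoided, and in particular whether constant expected energy suffices under the uniform distribution. It is also open whether the factor $\log\log n$ in theorem 2(a) is the best possible, and for which distributions beyond those of remark 2 the bound of theorem 1 remains true.
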